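\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R_\eta}
\newcommand{\du}{\overline\delta}
\newcommand{\dl}{\underline\delta}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Reachable Consensus in Binary-State Mediated Conferences with Small KL Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the consensus a planner can choose by deciding whom the mediator meets next, in the conferences with Kullback--Leibler acceptance introduced by Tang and Ogaku. We answer this question for two states and a fixed number of players, as the tolerance $\eta$ of the demanding players tends to zero. Opinions are measured in Fisher--Rao arc length. If all nonmediators are equally demanding, every fixed cycle leads to the midpoint of their two extreme opinions. General schedules fill exactly an interval whose endpoints give the ranked opinions weights $1/2,1/4,1/8,\ldots$. We also determine, up to an additive constant, the number of conferences needed to approach each point of this interval. If $k\ge1$ further players accept every opinion, and demanding players hold the extreme opinions, the reachable set expands to the whole range of opinions. To first order, the gap left at either end is $k!/(\log_2(1/\sqrt\eta))^k$ times the distance between the two most extreme demanding opinions on that side.
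\end{abstract}

\section{Introduction}
A community whose members will not listen to one another may hire a mediator to carry opinions between them. Someone must then decide whom the mediator visits, and the members have reason to ask how much of the final agreement that person controls. We study this question in the model of \citet{TO}, where a player with belief $v$ and tolerance $\eta$ accepts an opinion $u$ when
\[
\KL(u\|v)\le\eta .
\]
In a bilateral conference, the mediator softens its opinion until the other player accepts it, and the two then average. Tang and Ogaku prove that any fixed cycle of such conferences, followed by a general meeting, ends in consensus. They do not determine where the consensus lies.

We keep their rules for adjustment and stopping, and let the planner choose any sequence of visits after seeing the initial beliefs. There are two states. Each nonmediator is either \emph{demanding}, with a small tolerance, or a \emph{naive listener}, who accepts everything.

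The planner faces one basic constraint. After a conference, the mediator holds the belief of the player it has just met. To pull a high opinion down, it must first collect a lower one, and doing so raises the opinion of the player who supplies it. With two equally demanding players these effects cancel. With more, the planner can use the players in the middle as levers. We show that each equally demanding player can double the number of steps obtained from one concession, and can do no better. Naive listeners are much stronger levers: $k$ of them multiply this number by about $(\log_2(1/\sqrt\eta))^k/k!$.

\paragraph{Related work.}
The model combines averaging \citep{DG} with bounded confidence \citep{HK}. \citet{LU} study how the order of pairwise meetings can enforce or prevent consensus under bounded confidence. Their dynamics preserve the mean, so the order cannot change the value of a consensus. The mean is also preserved in the water transport problem of \citet{HH}, where averaging moves are scheduled to maximize one coordinate. Order does affect the outcome in majority voting \citep{McK} and in the deliberation model of \citet{HR}.

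For small tolerances, a fixed cycle behaves like cyclic pursuit on a line. In continuous time, pursuit at equal speeds is known to end at the midpoint of the extreme positions. \citet{MK} recall this fact and steer the meeting point by choosing the speeds. Proposition~\ref{prop:cycle} is a discrete counterpart of the midpoint result and serves as our benchmark. Our planner controls only the order of visits.

\citet{HT} prove convergence of cut-balanced systems by showing that sums of sorted opinions with geometric weights are monotone. We borrow that device. A mediated conference is far from balanced, since the mediator may move a long way while the other player hardly moves. We therefore apply the weights to opinions corrected for what the mediator is carrying, identify the exact ratio, and construct schedules that attain the resulting bound.

\paragraph{Our contribution and paper organization.}
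There are three main results, all for two states and small tolerances. First, we find the limiting set of reachable consensus beliefs when the nonmediators are equally demanding, together with an outer bound for unequal tolerances. Second, for equal tolerances, we find the minimum number of conferences needed for each outcome. Third, we find the sharp rate at which additional naive listeners remove the limits on the planner's power, provided demanding players hold the extreme opinions.

Section~\ref{sec:model} describes the protocol and solves the fixed cycle. Section~\ref{sec:reach} gives the reachable interval, its conference costs, and a consequence for decision accuracy. Section~\ref{sec:naive} adds naive listeners. Section~\ref{sec:num} evaluates the formulas in examples, and Section~\ref{sec:future} lists open questions. All proofs are in the Appendix.

\section{Model}\label{sec:model}
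\paragraph{Preliminaries.}
The state is $X\in\{0,1\}$. A belief is a probability of $X=1$ and lies in $K=[\varepsilon,1-\varepsilon]$, where $0<\varepsilon<1/2$. There are $n=m+k+1$ players: a mediator $h$, demanding players $1,\ldots,m$ with $m\ge2$, and naive listeners $b_1,\ldots,b_k$ with $k\ge0$. The mediator and the naive listeners have tolerances at least $\max_{u,v\in K}\KL(u\|v)$, where
\[
\KL(u\|v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}.
\]
Except in Proposition~\ref{prop:bound}, the demanding players have a common tolerance $\eta>0$.

\paragraph{Mediated conferences.}
We use the protocol of \citet[Section~3]{TO}. In a \emph{stage}, the mediator, with belief $u$, meets a target $j$ with belief $v$ and tolerance $\eta_j$. Both leave with the belief
\[
v+\frac\theta2(u-v),\qquad
\theta:=\max\bigl\{t\in[0,1]:\KL(v+t(u-v)\|v)\le\eta_j\bigr\}.
\]
A stage cannot be interrupted, and it affects no other player. The \emph{stopping condition} is that the divergence between any two current beliefs is at most the smallest tolerance. A general meeting then adopts the mean of the $n$ beliefs.

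The convex hull of the beliefs never grows. By joint convexity of $\KL$, the stopping condition persists once it holds. Later stages then have $\theta=1$ and preserve the mean, so they would not change the consensus.

\paragraph{Positions and schedules.}
The \emph{position} of a belief $q$ is its Fisher--Rao coordinate
\[
\phi(q):=2\arcsin\sqrt q .
\]
We label the demanding players so that their initial positions satisfy $x_1\le\cdots\le x_m$. Current positions are written $y_j$.

\begin{definition}[Reachable consensus]
Given the initial beliefs, a \emph{schedule} is a finite sequence of targets after which the stopping condition holds. The \emph{reachable set} $\cR$ consists of the positions of the consensus beliefs produced by all schedules.
\end{definition}

Put $\delta:=\sqrt{\eta/2}$ and $[t]_\delta:=\max\{-\delta,\min\{t,\delta\}\}$. In position coordinates, a demanding player takes a step of length about $\delta$ toward any distant mediator.

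\begin{lemma}\label{lem:step}
There are $C_0,\delta_0>0$, depending only on $\varepsilon$ and satisfying $C_0\delta_0\le1/2$, with the following property. If the target $j$ has tolerance $2\delta^2$ with $\delta\le\delta_0$, then the common position after the stage is
\[
y'=y_j+(1+\zeta)\Bigl[\frac{y_h-y_j}{2}\Bigr]_\delta,\qquad|\zeta|\le C_0\delta .
\]
Moreover, $|y'-y_j|\ge(1-C_0\delta)\delta$ whenever $\theta<1$.
\end{lemma}

All asymptotic statements refer to $\eta\to0$. Unless stated otherwise, implied constants depend only on $n$ and $\varepsilon$. When $k\ge1$ we use the following assumption.

\begin{assumption}[Demanding extremes]\label{ass:ext}
The initial positions of the mediator and the naive listeners lie in $[x_1,x_m]$.
\end{assumption}

\paragraph{Fixed cycles.}
A fixed cycle visits each nonmediator once in a given order, and repeats until the stopping condition holds. In the limit, the choice of this order gives the planner no power.

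\begin{proposition}\label{prop:cycle}
Suppose that $k=0$ or that Assumption~\ref{ass:ext} holds. Every fixed cycle ends at the position $(x_1+x_m)/2+O(\delta)$, after
\[
(n-1)\,\frac{x_m-x_1}{2\delta}+O(1)
\]
stages.
\end{proposition}

By comparison, the contraction argument of \citet{TO} bounds the number of stages by $O(\delta^{-(n-1)}\log(1/\delta))$.

The planner gains power once some players may be visited more often than others.

\begin{example}[A player used as a lever]\label{ex:lever}
Let three demanding players be far apart, and suppose the mediator has just met player~3. The targets $(1,2,3,2,3)$ move player~1 up one step, player~2 down and back up, and player~3 down two steps. One concession by player~1 has bought two from player~3.
\end{example}

\section{Reachability Results}\label{sec:reach}
Throughout this section $k=0$, and the mediator's initial belief is arbitrary.

\paragraph{Rank-weighted bounds.}
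For $\rho\ge1$, define
\begin{align*}
W_\rho^-(x)&:=x_1+\sum_{j=1}^{m-1}\frac{x_{j+1}-x_j}{(1+\rho)^{j}},\\
W_\rho^+(x)&:=x_m-\sum_{j=1}^{m-1}\frac{x_{m+1-j}-x_{m-j}}{(1+\rho)^{j}}.
\end{align*}
We apply these functions to vectors of any length, after sorting the coordinates. The first result covers schedules of any length and allows unequal tolerances, such as those induced by different information choices in \citet{TO}.

\begin{proposition}\label{prop:bound}
Let $k=0$, and let the demanding players have positive tolerances $\eta_1,\ldots,\eta_m\le2\delta_0^2$. Put $\eta:=\max_j\eta_j$ and $\rho:=\sqrt{\eta/\min_j\eta_j}$. Every schedule ends at a position $c$ satisfying
\[
W_\rho^-(x)-C\sqrt\eta\le c\le W_\rho^+(x)+C\sqrt\eta ,
\]
where $C$ depends only on $\varepsilon$.
\end{proposition}

\paragraph{The reachable interval.}
For equal tolerances, write $W^\pm:=W_1^\pm$. Explicitly,
\begin{align*}
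W^-(x)&=\frac{x_1}{2}+\frac{x_2}{4}+\cdots+\frac{x_{m-1}}{2^{m-1}}+\frac{x_m}{2^{m-1}},\\
W^+(x)&=\frac{x_m}{2}+\frac{x_{m-1}}{4}+\cdots+\frac{x_{2}}{2^{m-1}}+\frac{x_1}{2^{m-1}}.
\end{align*}
In this case the bound is exact.

\begin{proposition}[Reachable consensus]\label{prop:interval}
Let $k=0$, with common tolerance $\eta$. The Hausdorff distance between $\cR$ and $[W^-(x),W^+(x)]$ is $O(\sqrt\eta)$.
\end{proposition}

The interval is a single point when $m=2$, so this form of agenda power does not arise in a community of three. The mediator's own opinion does not enter the formula.

Suppose that $s$ demanding players hold one opinion and the rest hold another. In the limit, the planner can bring the consensus to within a fraction $2^{-s}$ of the distance from the first camp to the second, and no closer. The size of the second camp is irrelevant.

\paragraph{Conference cost.}
In \citet{TO}, the cost of a protocol with $\ell$ stages lies between $1+\ell$ and $1+2\ell$. We determine the least $\ell$ for each outcome. For a position $c$, let
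\[
U:=\sum_{j=1}^m(c-x_j)^+,\qquad V:=\sum_{j=1}^m(x_j-c)^+,
\]
and define
\[
T(c):=U+V+2\max\{0,\;x_m-c-U,\;c-x_1-V\}.
\]
The term $U+V$ is the net distance that the players must travel. The last term is the back-and-forth movement of players who serve as levers.

\begin{proposition}[Minimum number of stages]\label{prop:cost}
Let $k=0$, with common tolerance $\eta$.
\begin{enumerate}
\item[(a)] Every schedule that ends at $c$ has at least $T(c)/\delta-O(1)$ stages.
\item[(b)] For every $c\in[W^-(x),W^+(x)]$, some schedule with at most $T(c)/\delta+O(1)$ stages ends at $c+O(\delta)$. On this interval, $T(c)\le m(x_m-x_1)$.
\end{enumerate}
\end{proposition}

Since $T$ is Lipschitz, the two bounds match up to an additive constant. To leading order, the planner can obtain any point of the interval with at most twice as many stages as a fixed cycle.

\paragraph{Decision accuracy.}
Let $\Pr(X=1)=p$. Suppose that all players use the same experiment, with signals that are independent given $X$. Let $q_-<p<q_+$ be the extreme points of the support of its posterior distribution on $K$. The community's action is the consensus belief, and its loss is the expected squared difference between this action and $X$.

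Write $L^{\mathrm{cyc}}_{m,\eta}$ for the loss under a fixed cycle. Write $L^*_{m,\eta}$ for the infimum of the loss over measurable rules that assign a schedule to each posterior profile.

\begin{proposition}\label{prop:loss}
Let $k=0$, with common tolerance $\eta$, and define $q_0$ by $2\phi(q_0)=\phi(q_-)+\phi(q_+)$. Then
\begin{align*}
\lim_{m\to\infty}\lim_{\eta\to0}L^{\mathrm{cyc}}_{m,\eta}&=p(1-p)+(q_0-p)^2,\\
\lim_{m\to\infty}\lim_{\eta\to0}L^*_{m,\eta}&=p(1-q_+)^2+(1-p)q_-^2 .
\end{align*}
\end{proposition}

In this order of limits, a community that uses a fixed cycle does no better than acting on its prior. A well-chosen schedule attains the smallest loss possible for actions in $[q_-,q_+]$.

\section{Additional Naive Listeners}\label{sec:naive}
A naive listener can store an opinion. Suppose the mediator takes a low opinion to $b_1$ and then alternates between $b_1$ and a demanding player $j$ with a high opinion. Each round trip roughly halves the distance from $b_1$ to $j$. Player $j$ keeps taking full steps until this distance is of order $\delta$, so one concession buys about $\log_2(1/\delta)$ steps. With several listeners the construction can be nested. Put
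\[
\Lambda:=\frac{(\log_2(1/\delta))^k}{k!}.
\]
The next result shows that nesting is optimal, including the constant.

\begin{proposition}[Leverage of naive listeners]\label{prop:naive}
Let $k\ge1$, let the demanding players have common tolerance $\eta$, and fix initial beliefs satisfying Assumption~\ref{ass:ext}. The Hausdorff distance between $\cR$ and $[x_1,x_m]$ is $O(1/\Lambda)$. Moreover,
\begin{align*}
\lim_{\eta\to0}\Lambda\,(\inf\cR-x_1)&=x_2-x_1,\\
\lim_{\eta\to0}\Lambda\,(x_m-\sup\cR)&=x_m-x_{m-1}.
\end{align*}
\end{proposition}

One receptive player, the mediator, is enough to guarantee consensus. Under Assumption~\ref{ass:ext}, a second one has no limiting effect on the outcome of a fixed cycle, but lets the planner approach any opinion in the initial range. The convergence is only logarithmic in the tolerance.

\section{Numerical Example}\label{sec:num}
The numbers below evaluate the limiting formulas; they are not simulation results. We take $k=0$ and a common tolerance.

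First, let three demanding players hold the beliefs $0.1$, $0.5$ and $0.9$. Their positions are equally spaced, with spacing $g\approx0.927$. Either fixed cycle ends at belief $0.5$ after about $3g/\delta$ stages. The fastest schedule for the same outcome needs about $2g/\delta$.

The reachable beliefs form the interval $[0.385,0.615]$. To approach the lower end, the planner repeats a block consisting of three copies of $(1,2,3)$ and two copies of $(2,3)$. Each block moves the players by $(+3,-1,-5)$ steps. The schedule takes about $3.25g/\delta$ stages, one twelfth more than a fixed cycle.

Next, let $s$ demanding players hold the belief $0.1$, and let any positive number hold $0.9$.
\begin{center}
\begin{tabular}{lccccc}
\hline
$s$ & 1 & 2 & 3 & 4 & 5\\
\hline
Consensus under a fixed cycle & 0.500 & 0.500 & 0.500 & 0.500 & 0.500\\
Lowest reachable consensus & 0.500 & 0.276 & 0.180 & 0.137 & 0.118\\
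\hline
\end{tabular}
\end{center}
Additional members of a camp have no effect under a fixed cycle. Under the most favourable schedule, each of them halves the camp's concession in position coordinates.

\section{Future Work}\label{sec:future}
For two states and a small common tolerance, we have determined which consensus beliefs a planner can approach, with and without additional naive listeners. In the latter case we have also determined the number of stages required.

Three questions remain open. First, for unequal tolerances we have only the outer bound of Proposition~\ref{prop:bound}, and we do not claim that it is sharp. Second, our arguments rank the opinions and so do not cover general posteriors on three or more states. Third, we have taken the players' experiments as given. The choice of information under a schedule that depends on the posteriors has yet to be analysed.

\begin{appendices}
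\counterwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{lem:step}}
Put $C_1:=\max_K\phi'$. Since $\phi'(t)^2=1/(t(1-t))$, we have $2\le\phi'\le C_1$ on $K$. For $v,w\in K$,
\begin{equation}\label{eq:kl}
\KL(w\|v)=\int_v^w(w-t)\phi'(t)^2\,dt=\tfrac12\phi'(\xi)^2(w-v)^2
\end{equation}
for some $\xi$ between $v$ and $w$.

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $w=v+\theta(u-v)$. By \eqref{eq:kl}, $|w-v|\le\delta$. Hence $\phi'$ varies by a factor $1+O(\delta)$ between $v$ and $w$, with a constant depending only on $\varepsilon$. The three numbers
\[
\sqrt{2\KL(w\|v)},\qquad|\phi(w)-y_j|,\qquad2|y'-y_j|
\]
therefore agree up to factors $1+O(\delta)$.

If $\theta=1$, the first is at most $2\delta$ and the second equals $|y_h-y_j|$. If $\theta<1$, the first equals $2\delta$ and the second is at most $|y_h-y_j|$. In both cases the third is $(1+O(\delta))\min\{2\delta,|y_h-y_j|\}$, and in the second case it is $(1+O(\delta))2\delta$.
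\end{proof}

In the remaining proofs we write
\[
\du:=(1+C_0\delta)\delta,\qquad\dl:=(1-C_0\delta)\delta .
\]
A demanding player moves at most $\du$ in a stage. Any target at distance at least $2\delta$ from the mediator moves at least $\dl$. This includes naive listeners, who move at least as far as a demanding player would.

By \eqref{eq:kl}, all positions are within $C_1\delta$ of the consensus when the stopping condition holds. The map $q\mapsto1-q$ preserves the protocol and reflects positions, so every one-sided statement has a mirror image. We complete schedules with the contraction argument of \citet{TO}, in the following form.

\begin{lemma}\label{lem:finish}
If all positions lie in an interval of length $M\delta$, then any fixed cycle reaches a consensus in this interval. The number of stages is bounded in terms of $M$, $n$ and $\varepsilon$.
\end{lemma}
\begin{proof}
By \eqref{eq:kl}, every stage has $\theta\ge\theta_0$ for some $\theta_0(M,\varepsilon)>0$. After one pass through the cycle, every belief is a convex combination of the previous beliefs, with weight at least $(\theta_0/2)^{n-1}$ on the mediator's. The diameter of the beliefs thus contracts by the factor $1-(\theta_0/2)^{n-1}$. It starts at most $M\delta/2$, and the stopping condition holds once it is at most $2\delta/C_1$.
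\end{proof}

\section{Proof of Proposition \ref{prop:cycle}}
\begin{proof}
If $k=0$, the first stage moves one demanding player by $O(\delta)$ and places the mediator at that player's position. We may therefore suppose that Assumption~\ref{ass:ext} holds.

Run the cycle without stopping. Count passes from just before the first visit to player~1, and number the nonmediators $0,\ldots,n-2$ in their order from that visit. Let $y_{(i)}(t)$ be the position of number $i$ after $t$ passes. We claim that
\begin{equation}\label{eq:barrier}
y_{(i)}(t)\le B_i(t):=x_m-t\dl+2i\delta
\quad\text{for }0\le t\le t^*:=\Bigl\lfloor\frac{x_m-x_1}{2\delta}\Bigr\rfloor .
\end{equation}
This is clear for $t=0$. For $i=0$ it follows from $y_{(0)}(t)\le x_1+t\du$ and $\du+\dl=2\delta$.

For $i,t\ge1$, use induction on the stages. The mediator arrives at position $y_{(i-1)}(t)\le B_i(t)-2\delta$. If the target is at or below $B_i(t)$, it remains so. Otherwise it moves down by at least $\dl$, from a position at most $B_i(t-1)=B_i(t)+\dl$. This proves \eqref{eq:barrier}.

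After $t^*$ passes, all positions are therefore at most $(x_1+x_m)/2+O(\delta)$. The mirror argument gives the matching lower bound, at most one pass later. Lemma~\ref{lem:finish} yields the consensus position and the upper bound on the number of stages.

Conversely, $\ell$ stages include at most $\ell/(n-1)+1$ visits to each of players $1$ and $m$. Stopping thus requires $2\du\,(\ell/(n-1)+1)\ge x_m-x_1-O(\delta)$, which is the lower bound.
\end{proof}

\section{Proof of Proposition \ref{prop:bound}}
For $r\ge1$, the function $W_r^-$ on $\mathbb R^m$ gives the $j$th smallest coordinate the weight
\[
w_j=r(1+r)^{-j}\quad(j<m),\qquad w_m=(1+r)^{1-m}.
\]
These weights are nonincreasing, sum to one, and satisfy $w_s\ge r\sum_{j>s}w_j$. In particular, $W_r^-(z)$ is the minimum of the weighted sums over all orderings of the coordinates of $z$. It is therefore symmetric, nondecreasing and concave.

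\begin{lemma}\label{lem:exchange}
Suppose $z'$ is obtained from $z$ as follows. One coordinate rises by $d\ge0$ to a value $y$. The other coordinates that are at most $y$ do not change. Each remaining coordinate falls by at most $rd$ and stays at least $y$. Then $W_r^-(z')\ge W_r^-(z)$.
\end{lemma}
\begin{proof}
Let $s$ be the number of coordinates of the first two kinds. They can be taken as the $s$ smallest in both vectors. The first $s$ order statistics do not fall, and their sum rises by $d$. Each later order statistic falls by at most $rd$. The total change is at least $w_sd-rd\sum_{j>s}w_j\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bound}]
Let $\delta=\sqrt{\eta/2}$ and $\delta_j=\sqrt{\eta_j/2}\in[\delta/\rho,\delta]$, and put $r:=\rho\,\du/\dl$. No target moves more than $\du$ in a stage. If the target $i$ is below the mediator and both move to $y'$, then
\begin{equation}\label{eq:up}
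r\,(y'-y_i)\ge\min\{\du,\;y_h-y'\}.
\end{equation}
Indeed, if $y_h-y_i\ge2\delta_i$, Lemma~\ref{lem:step} gives $y'-y_i\ge\dl/\rho=\du/r$. Otherwise it gives $(y_h-y')/(y'-y_i)=(1-\zeta)/(1+\zeta)\le r$.

Define the corrected positions
\[
z_j:=\max\bigl\{y_j-\du,\ \min\{y_j,y_h\}\bigr\},\qquad j=1,\ldots,m .
\]
Thus $y_j-\du\le z_j\le y_j$, and $z_j$ is nondecreasing and $1$-Lipschitz in $y_h$. We show that no stage lowers $W_r^-(z)$. Let $i$ be the target and $y'$ the new common position, so that $z_i'=y'$.

Suppose first that $y_h\le y_i$. Then $y'\ge\max\{y_i-\du,y_h\}=z_i$. The mediator does not move down, so no other $z_j$ falls either.

Suppose next that $y_h>y_i$, and put $d=y'-y_i$. The coordinate $z_i=y_i$ rises by $d$ to $y'$. For $j\ne i$ with $y_j\le y'$, we have $z_j'=z_j=y_j$. For $y_j>y'$, we have $z_j>y'$ and $z_j'\ge y'$, and \eqref{eq:up} gives
\[
z_j-z_j'\le\min\{\du,\;y_h-y'\}\le rd .
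\]
Lemma~\ref{lem:exchange} applies.

Initially $W_r^-(z)\ge W_r^-(x)-\du$, and at the end $W_r^-(z)\le c+C_1\delta$. It remains to replace $r$ by $\rho$. For $t\ge1$, the derivative of $(1+t)^{-j}$ with respect to $\ln t$ has absolute value at most $j2^{-j}\le1/2$. Since positions lie in $[0,\pi]$,
\[
|W_r^-(x)-W_\rho^-(x)|\le\frac\pi2\ln(\du/\dl)=O(\delta).
\]
All constants here depend only on $\varepsilon$. This proves the lower bound on $c$, and the upper bound is its mirror image.
\end{proof}

\section{Proofs of Propositions \ref{prop:interval} and \ref{prop:cost}}
Proposition~\ref{prop:interval} follows from Proposition~\ref{prop:bound} with $\rho=1$ and Proposition~\ref{prop:cost}(b).

\begin{proof}[Proof of Proposition \ref{prop:cost}(a)]
Let $\mathcal U$ and $\mathcal V$ be the total upward and downward movements of the demanding players. All players end at $c+O(\delta)$, so
\[
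\mathcal U\ge U-O(\delta),\qquad\mathcal V-\mathcal U=V-U+O(\delta).
\]
Consider a visit to player $m$, other than the first, at which this player moves down by $d\le\du$. Since the previous visit to $m$, the mediator's position has fallen by at least $d$. Each fall of the mediator is accompanied by a rise of its target. Summing \eqref{eq:up} over the intervening stages shows that these rises total at least $d/r$, where $r=\du/\dl=1+O(\delta)$.

Different visits to $m$ use disjoint sets of intervening stages. Hence $\mathcal U\ge x_m-c-O(\delta)$, and by symmetry $\mathcal V\ge c-x_1-O(\delta)$. Together, the four relations give $\mathcal U+\mathcal V\ge T(c)-O(\delta)$. Each stage contributes at most $\du$ to this sum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cost}(b)]
By symmetry, assume $c\le(x_1+x_m)/2$. Put
\[
\alpha_j:=(c-x_j)^+,\qquad\beta_j:=(x_j-c)^+,\qquad E:=(\beta_m-U)^+ .
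\]
Then $\beta_1=\alpha_m=0$ and $\alpha_1\le\beta_m\le V$, so $T(c)=U+V+2E$. If $\beta_m=0$, all $x_j$ equal $c$, and one stage followed by Lemma~\ref{lem:finish} suffices. Assume $\beta_m>0$.

\medskip\noindent\textit{(i) Planned movements.}
Player $j$ will travel $u_j:=\alpha_j+e_j$ upward and $d_j:=\beta_j+e_j$ downward. With $S_j:=\sum_{i\le j}u_i$ and $S_0=0$, define recursively
\[
e_j:=\min\Bigl\{S_{j-1}-\beta_j,\ E-\sum_{i<j}e_i\Bigr\}\quad(j<m),\qquad e_m:=0 .
\]
We show by induction that $S_{j-1}\ge\beta_j$ for all $j\le m$, which also gives $e_j\ge0$. This is clear if $\beta_j=0$, so let $\beta_j>0$.

If $\sum_{i<j}e_i=E$, then $S_{j-1}=U+E\ge\beta_m\ge\beta_j$. Otherwise $e_i=S_{i-1}-\beta_i$ for all $i<j$, and hence $S_i=2S_{i-1}+c-x_i$. Solving this recursion gives
\[
2^{1-j}(S_{j-1}-\beta_j)=c-W^-(x_1,\ldots,x_j)\ge c-W^-(x)\ge0 .
\]

We conclude that
\begin{equation}\label{eq:plan}
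u_j-d_j=c-x_j,\qquad d_j\le S_{j-1},\qquad0\le u_j,d_j\le\beta_m .
\end{equation}
For the last bound, use $u_j\le\alpha_1$ and $d_j=\beta_j$ when $E=0$, and use $S_j\le U+E=\beta_m$ when $E>0$.

The inequality $S_{m-1}\ge\beta_m$ forces $\sum_je_j=E$, so $\sum_j(u_j+d_j)=T(c)$. If $E=0$, each $u_j+d_j$ is at most $\beta_m$. If $E>0$, then $\sum_ju_j=\beta_m$ and $d_1=0$. In both cases $T(c)\le m\beta_m\le m(x_m-x_1)$.

\medskip\noindent\textit{(ii) Tours.}
Put $F_j:=\min\{S_j,\beta_m\}$. For $t\in[0,\beta_m)$, let
\[
P(t):=\{j:F_j-u_j\le t<F_j\},\qquad Q(t):=\{j:t<d_j\}.
\]
We have $0\le F_i-u_i\le F_{i-1}$. The intervals $[F_i-u_i,F_i)$ with $i<j$ therefore cover $[0,F_{j-1})$, which contains $[0,d_j)$ by \eqref{eq:plan}. Consequently $m\in Q(t)\setminus P(t)$, the set $P(t)$ is nonempty, and $\min P(t)<\min Q(t)$.

The \emph{tour} at $t$ visits $P(t)$ in decreasing order and then $Q(t)$ in increasing order. It ends with player $m$. If it starts just after a visit to $m$, each visit in its first part follows a higher-numbered player, and each visit in its second part follows a lower-numbered player.

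There are at most $3m+1$ distinct tours. Give each the frequency with which it occurs for $t$ uniform on $[0,\beta_m)$. Form a sequence of $R:=\lfloor\beta_m/\delta\rfloor$ tours by choosing, as the $\nu$th, one that has so far been used fewer than $\nu$ times its frequency. No count ever exceeds its quota by more than one, so none falls short by more than $3m$.

Among the first $\nu$ tours, player $j$ thus has $\nu u_j/\beta_m+O(1)$ visits in first parts and $\nu d_j/\beta_m+O(1)$ visits in second parts. Our schedule starts with one visit to $m$ and continues with these $R$ tours. This takes at most $T(c)/\delta+O(1)$ stages.

\medskip\noindent\textit{(iii) Tracking.}
Consider an auxiliary process that starts with $\tilde y_j=x_j+jM\delta$ and $\tilde y_h=\tilde y_m$. A visit in the first part of a tour raises the target by $\delta$, and a visit in the second part lowers it by $\delta$. The mediator then joins the target. After $\nu$ tours, and throughout the next one,
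\[
\tilde y_j=x_j+\frac{\nu\delta}{\beta_m}(c-x_j)+jM\delta+O(\delta),
\]
with a constant independent of $M$. Since $\nu\delta\le\beta_m$, we can choose $M=M(m)$ so that $\tilde y_{j+1}-\tilde y_j\ge2\delta$ at all times. By (ii), every auxiliary stage then sends the mediator and the target to $G(\tilde y_h,\tilde y_j)$, where
\[
G(s,t):=t+[(s-t)/2]_\delta .
\]

The function $G$ is nondecreasing in both arguments and commutes with translations, so it is nonexpansive in the maximum norm. By Lemma~\ref{lem:step}, the true update differs from $G$ by at most $C_0\delta^2$. The two processes are $O(\delta)$ apart after the initial visit to $m$, and they remain so over the $O(1/\delta)$ stages of the tours. All true positions are then $c+O(\delta)$. Lemma~\ref{lem:finish} completes the schedule in $O(1)$ further stages.
\end{proof}

\section{Proof of Proposition \ref{prop:loss}}
\begin{proof}
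Let $\mu$ be the posterior distribution of the experiment. Given $X$, the posteriors are independent with density $q/p$ or $(1-q)/(1-p)$ with respect to $\mu$. Both densities are bounded away from zero. Hence, almost surely, $x_j\to\phi(q_-)$ and $x_{m+1-j}\to\phi(q_+)$ for every fixed $j$ as $m\to\infty$. Proposition~\ref{prop:cycle} and bounded convergence give the first limit, $\E(q_0-X)^2$.

Let $\hat q$ be the conditional expectation of $X$ given all posteriors. There are countably many finite sequences of targets. Each is a schedule on a Borel set of profiles, and its consensus is a Borel function there. Therefore
\[
L^*_{m,\eta}=\E(\hat q-X)^2+\E\operatorname{dist}\bigl(\hat q,\phi^{-1}(\cR)\bigr)^2 .
\]
By Proposition~\ref{prop:interval}, letting $\eta\to0$ replaces $\cR$ by $[W^-(x),W^+(x)]$.

For $j\le m$ we have $x_1\le W^-(x)\le x_j+2^{-j}\pi$. Thus $W^-(x)\to\phi(q_-)$ almost surely, and likewise $W^+(x)\to\phi(q_+)$. The mean posterior differs between the two states, so the law of large numbers gives $\hat q\to X$ in $L^2$. The second limit is therefore $\E\operatorname{dist}(X,[q_-,q_+])^2$.
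\end{proof}

\section{Proof of Proposition \ref{prop:naive}}
Write $N:=\log_2(1/\delta)$, so that $\Lambda=N^k/k!$. Throughout, $\delta$ is sufficiently small. The first lemma provides the schedules.

\begin{lemma}\label{lem:transport}
Let $i\ne j$ be demanding players, and let $c$ lie between their current positions $y_i$ and $y_j$. There is a finite sequence of targets in $\{i,j,b_1,\ldots,b_k\}$ after which their positions satisfy
\[
\max\{|y_i'-y_i|,\ |y_j'-c|\}\le(1+o(1))\frac{|y_j-c|}{\Lambda}+O(\Lambda^{-2}).
\]
The error terms are uniform in $c$ and in the current beliefs.
\end{lemma}
\begin{proof}
Assume $y_i\le c\le y_j$. If $y_j-c\le2\Lambda^{-2}$, do nothing. Otherwise, first \emph{gather} the listeners at $i$: for each listener $b$, repeat the pair $(i,b)$ exactly $\lceil N\rceil$ times. Player $i$ moves by $O(N\delta)$ in total, and each listener retains weight at most $2^{-N}=\delta$ on its old belief. All listeners and the mediator thus end at $y_i+O(N\delta)$, which is below $j$.

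Define sequences of targets by $\omega_0(l):=(j)$ and
\[
\omega_s(l):=\bigl(b_s,\ \omega_{s-1}(l-1),\ b_s,\ \omega_{s-1}(l-2),\ \ldots,\ b_s,\ \omega_{s-1}(0)\bigr)
\]
for $1\le s\le k$, with $\omega_s(0)$ empty. By induction, $\omega_s(l)$ visits $j$ exactly $\binom ls$ times. Put
\[
L:=\lfloor N-(3k+2)\log_2N\rfloor,\qquad\tau:=N^{k+1}\delta .
\]
A \emph{round} is a visit to $i$ followed by $\omega_k(L)$. Perform rounds as long as the position of $j$ exceeds both $c$ and the position of $i$ by at least $\Lambda^{-2}$.

Consider a round that starts with all listeners below $j$. Let $v$ be the belief of $j$ at that time, and call $v-q$ the \emph{depth} of a belief $q$. After the visit to $i$, the mediator has depth at least
\[
(\Lambda^{-2}-\du)/C_1\ge N^{-2k-1}\ge2^L\tau .
\]
From then on, the depths of all participants in the round are nonnegative.

If the mediator starts $\omega_s(l)$ with depth at least $2^l\tau$, then after the $t$th visit to $b_s$ both have depth at least $2^{l-t}\tau$. For $t=1$ this follows from the mediator's depth. For $t>1$ it follows from the depth of $b_s$, who is not visited in between.

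By induction, the mediator reaches every visit to $j$ with depth at least $\tau$, and every listener ends the round with depth at least $\tau$. The depth of $j$ remains $O(N^k\delta)$, which is less than $\tau/2$. Each visit therefore lowers $j$ by at least $\dl$, and the round ends with all listeners below $j$ again.

A round lowers $j$ by between $\binom Lk\dl$ and $\binom Lk\du<\Lambda^{-2}$, so $j$ stays above $c$. There are thus at most $(y_j-c)/(\binom Lk\dl)$ rounds, each of which moves $i$ by at most $\du$. Since $\binom Lk=(1+o(1))\Lambda$, this gives the bound on $|y_i'-y_i|$. At the end,
\[
c\le y_j'<\max\{c,y_i'\}+\Lambda^{-2}\le c+|y_i'-y_i|+\Lambda^{-2}.\qedhere
\]
\end{proof}

For the converse we need a measure of how many steps the mediator and the listeners can still deliver. For $t\ge0$, put
\[
g_0(t):=1-2^{-t},\qquad g_i(t):=\frac{(t+2k)^i}{i!}\quad(1\le i\le k).
\]
Given $e\in[0,\infty)^{k+1}$, let $t_0\le\cdots\le t_k$ be the numbers $\log_2(1+e_i)$ in increasing order, and define
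\[
\Psi(e):=\sum_{i=0}^kg_i(t_i).
\]

\begin{lemma}\label{lem:psi}
The function $\Psi$ has the following properties.
\begin{enumerate}
\item[(a)] It is nonnegative, nondecreasing, and Lipschitz with a constant depending only on $k$.
\item[(b)] Replacing $e_i$ by zero lowers it by at least $e_i/(1+e_i)$.
\item[(c)] Replacing two coordinates by their mean does not raise it.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $0\le g_0'\le g_1'\le\cdots\le g_k'$. When one logarithm $t=\log_2(1+e_i)$ varies, the derivative of $\Psi$ in $t$ is $g_l'(t)$, where $l$ is its current rank. Part (a) follows because $2^{-t}g_k'(t)$ is bounded. Part (b) follows by integrating $g_l'\ge g_0'$.

For (c), note first that for $0\le s\le t$ and $0\le i<k$,
\begin{equation}\label{eq:g}
g_i(t)-g_i(t-s)\le(1-2^{-s})\,g_{i+1}'(t).
\end{equation}
For $i=0$, the left side is $2^{s-t}(1-2^{-s})$ and $g_1'=1$. For $i\ge1$, we have $g_{i+1}'=g_i$, and $g_i'/g_i\le1/2<\ln2$ gives $g_i(t-s)\ge2^{-s}g_i(t)$.

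Let the two coordinates have logarithms $t-s$ and $t+s'$, where $t$ corresponds to their mean and $s,s'\ge0$. Then $2^{s'}+2^{-s}=2$. Concavity of the logarithm gives $s'=\log_2(2-2^{-s})\ge1-2^{-s}$.

Let $i$ be the number of other coordinates with logarithm below $t$. First lower $t+s'$ to $t$. Its rank is at least $i+1$ and $g_{i+1}'$ is nondecreasing, so $\Psi$ falls by at least $s'g_{i+1}'(t)$. Then raise $t-s$ to $t$. Its rank is at most $i$, so $\Psi$ rises by at most $g_i(t)-g_i(t-s)$. Now apply \eqref{eq:g}.
\end{proof}

Put
\[
\sigma:=\delta/\sqrt N,\qquad\hat\delta:=\du+C_1\sigma=(1+O(N^{-1/2}))\delta .
\]
Fix a starting time and a nonempty set $S$ of demanding players. Let $f$ be the lowest belief held by any member of $S$ since that time. With $q_i$ denoting current beliefs, define
\[
\Psi_S:=\Psi\Bigl(\bigl((f-q_i)^+/\sigma\bigr)_{i\in\{h,b_1,\ldots,b_k\}}\Bigr),
\qquad Z_S:=\phi(f)-\hat\delta\,\Psi_S .
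\]
Every argument of $\Psi$ is at most $1/\sigma=2^N\sqrt N$, so
\begin{equation}\label{eq:cap}
0\le\Psi_S\le\bigl(1+O(N^{-1}\log N)\bigr)\Lambda .
\end{equation}

\begin{lemma}\label{lem:Z}
A stage whose target is a naive listener or a member of $S$ does not lower $Z_S$. Consequently, if a schedule ends at $c$, then at every time
\begin{equation}\label{eq:draw}
\min_{1\le j\le m}y_j\le c+O(\Lambda\delta).
\end{equation}
\end{lemma}
\begin{proof}
For a naive target, use convexity of $q\mapsto(f-q)^+$ and parts (a) and (c) of Lemma~\ref{lem:psi}.

Let the target belong to $S$, and let $v'$ be the new common belief. If $v'\ge f$, then $f$ is unchanged and the mediator's coordinate becomes zero, so $\Psi_S$ does not rise.

If $v'<f$, then $q_h\le v'$ and the new value of $f$ is $v'$. Put $e=(f-q_h)/\sigma$. The mediator's coordinate changes from $e$ to zero and no other coordinate rises, so $\Psi_S$ falls by at least $e/(1+e)$. On the other hand,
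\[
\phi(f)-\phi(v')\le\min\{\du,\;C_1\sigma e\}
\le\frac{e}{1+e}\,\du+\frac1{1+e}\,C_1\sigma e=\hat\delta\,\frac e{1+e}.
\]
Thus $Z_S$ does not fall.

For \eqref{eq:draw}, take $S=\{1,\ldots,m\}$ and start at the given time. By \eqref{eq:cap}, $Z_S$ starts at $\min_jy_j-O(\Lambda\delta)$. It never falls, and it ends at most $c+C_1\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:naive}]
By Assumption~\ref{ass:ext}, $\cR\subseteq[x_1,x_m]$. We prove the first limit; the second is its mirror image.

\medskip\noindent\textit{(i) Schedules.}
Given $c\in[x_1,x_m]$, use Lemma~\ref{lem:transport} with $i=1$ to move player $m$ near $c$. Then use it with $i=m$ to move each other demanding player near the current position of $m$. Gather the listeners at $m$ and finish with a fixed cycle. The consensus is $c+O(1/\Lambda)$, which proves the bound on the Hausdorff distance.

To approach $x_1$ more closely, apply Lemma~\ref{lem:transport} in three phases.
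\begin{enumerate}
\item Move player~2 to player~1. This displaces player~1 by at most $(1+o(1))(x_2-x_1)/\Lambda+O(\Lambda^{-2})$.
\item Move each of $3,\ldots,m$ to player~2. Player~1 is not visited, and all demanding players end within $O(1/\Lambda)$ of one another.
\item Move each of $2,\ldots,m$ to player~1. The errors in the lemma are now $O(\Lambda^{-2})$.
\end{enumerate}
Gather the listeners at player~1 and finish with a fixed cycle. This shows that
\[
\limsup_{\eta\to0}\Lambda\,(\inf\cR-x_1)\le x_2-x_1 .
\]

\medskip\noindent\textit{(ii) A monotone quantity.}
The matching lower bound is trivial if $x_2=x_1$, so let $x_2>x_1$. Fix a schedule that ends at $c$. Take $S=\{2,\ldots,m\}$, starting at time zero, and write $a$ for the current belief of player~1. Let $t_*$ be the first time at which $\phi(f)\le\phi(a)+1/N$. This time exists by the stopping condition, and it is positive for small $\delta$. Define
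\[
A:=W^-\bigl(a,\ \min\{q_h,a\},\ \min\{q_{b_1},a\},\ \ldots,\ \min\{q_{b_k},a\}\bigr).
\]
Then $A\le a$, with equality initially by Assumption~\ref{ass:ext}. We claim that, for some $\Lambda'=(1+O(N^{-1/2}))\Lambda$ independent of the schedule,
\begin{equation}\label{eq:mono}
Z_S+\Lambda'\phi(A)\quad\text{is nondecreasing up to time }t_* .
\end{equation}
There are four kinds of stage.

\emph{The target is a naive listener.} The quantity $A$ is a concave symmetric function of $q_h,q_{b_1},\ldots,q_{b_k}$, so averaging two of them does not lower it. Lemma~\ref{lem:Z} applies to $Z_S$.

\emph{The target belongs to $S$.} The mediator ends at a position at least $\phi(f)-\du>\phi(a)$. Its entry in $A$ becomes $a$, so $A$ does not fall. Lemma~\ref{lem:Z} again applies.

\emph{The target is player~1 and $q_h\le a$.} Let $a'$ be the new belief. The mediator's entry rises to $a'$, and it rises by at least $a-a'$ because $\theta\le1$. The other entries that are at most $a'$ are unchanged. The rest fall to $a'$, by at most $a-a'$. By Lemma~\ref{lem:exchange} with $r=1$, $A$ does not fall. Since $f$ is unchanged and $q_h$ does not fall, neither does $Z_S$.

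\emph{The target is player~1 and $q_h>a$.} Put $d:=\phi(a')-\phi(a)$. Two entries of $A$ rise by $a'-a$, none falls, and every weight is at least $2^{-k-1}$. Thus $\phi(A)$ rises by at least $d/C$, for a constant $C=C(k,\varepsilon)$. Meanwhile $Z_S$ falls by $\hat\delta$ times the increase of $\Psi_S$. We bound this fall in three cases.
\begin{itemize}
\item If $\theta=1$, then $q_h$ falls by $a'-a\le d/2$. By Lemma~\ref{lem:psi}(a), $Z_S$ falls by $O(\hat\delta d/\sigma)=O(\sqrt N)\,d=o(\Lambda)\,d$.
\item Suppose $\theta<1$ and some listener has a belief below $a'$. Its coordinate in $\Psi_S$ is at least $(1/N-\du)/(C_1\sigma)$. Hence $\Psi_S\ge(1-O(N^{-1}\log N))\Lambda$ already before the stage. By \eqref{eq:cap}, $\Psi_S$ rises by $o(\Lambda)$. Lemma~\ref{lem:step} gives $d\ge\dl$, so $Z_S$ falls by $o(\Lambda)\,d$.
\item Suppose $\theta<1$ and no listener has a belief below $a'$. All entries of $A$ change from $a$ to $a'$, so $\phi(A)$ rises by exactly $d\ge\dl$. By \eqref{eq:cap}, $Z_S$ falls by at most $(1+O(N^{-1/2}))\Lambda d$.
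\end{itemize}
Choose $\Lambda'\ge\Lambda$ to cover the last case. For small $\delta$ it also covers the first two, which proves \eqref{eq:mono}.

\medskip\noindent\textit{(iii) Conclusion.}
One stage changes $\phi(f)-\phi(a)$ by at most $\du<1/N$. At time $t_*$, player~1 is therefore still the lowest demanding player, and \eqref{eq:draw} gives $\phi(a)\le c+O(\Lambda\delta)$. Comparing \eqref{eq:mono} at times $0$ and $t_*$, we obtain
\[
x_2-O(\Lambda\delta)+\Lambda'x_1
\le\phi(f)+\Lambda'\phi(A)
\le\frac1N+(1+\Lambda')\bigl(c+O(\Lambda\delta)\bigr).
\]
Hence
\[
(1+\Lambda')(c-x_1)\ge x_2-x_1-\frac1N-O(\Lambda^2\delta)
\]
for every $c\in\cR$. Since $(1+\Lambda')/\Lambda\to1$ and $\Lambda^2\delta\to0$, this gives
\[
\liminf_{\eta\to0}\Lambda\,(\inf\cR-x_1)\ge x_2-x_1 .\qedhere
\]
\end{proof}
\end{appendices}
\end{document}
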